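\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A Nearly Sharp Size Bound for Linear Connectedness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned graph on $N$ nodes can be kept connected by a linear matrix inequality of order $N$ that bounds its Fiedler value from below. For large graphs, one would like to replace this constraint by linear inequalities, or by small matrix inequalities, and accept the loss of a factor $\alpha$ in the Fiedler value. In this article, we determine the cost of doing so. For all large $\alpha$ up to order $\ln N/\ln\ln N$, the smallest linear replacement has $\exp(N^{c/\alpha})$ inequalities, where $0.2499\le c\le 0.2501$. The lower bound allows arbitrary auxiliary variables and coefficients, and it extends to second-order cones and small semidefinite blocks. In particular, every linear or second-order cone replacement of polynomial size loses a factor $\Omega(\ln N/\ln\ln N)$.
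\end{abstract}

\section{Introduction}

Sparsity penalties tend to disconnect a graph that is learned from data. Sundin, Venkitaraman, Jansson and Chatterjee \cite{sundin} prevent this with one linear matrix inequality (LMI) in the edge weights. Their constraint also guarantees a spectral gap, which is what consensus algorithms need. However, it turns their Laplacian learning problem from a linear program (LP) into a semidefinite program with a block of order $N$. It is natural to ask whether a cheaper constraint can give nearly the same guarantee.

This is a question about extended formulations \cite{yannakakis,bfps,gpt}. The full semidefinite cone is hard to approximate by polyhedra or by small blocks \cite{fawzi,song}. Those results do not directly cover Laplacians with non-negative weights, which form a much smaller set. The recent exponential bounds in \cite{kotharilin,bounded} also hold for semidefinite programs, so they concern problems that have no small LMI.

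The closest earlier work is on cut problems. Charikar, Makarychev and Makarychev \cite{cmm} proved Sherali--Adams lower bounds on sparse random graphs. Kothari, Meka and Raghavendra \cite{kmr}, building on \cite{clrs}, transferred such bounds to all LPs. Their transfer raises the number of nodes to a fixed power, and so does not preserve the constant in the exponent. In the other direction, O'Donnell and Schramm \cite{os} and Hopkins, Schramm and Trevisan \cite{hst} showed that subexponential LPs can use spectral information. The latter asked whether such LPs can certify expansion comparably to the second eigenvalue. In this article we prove upper and lower bounds for the Fiedler value whose leading constants differ by less than $10^{-4}$.

\subsection{Preliminaries and notations}

An adjacency matrix $\bA$ is a symmetric $N\times N$ matrix with non-negative entries. Its Laplacian is $\bL=\bL(\bA)=\mathrm{diag}(\bA\one)-\bA$, and its Fiedler value $\lambda(\bA)$ is the minimum of $\bx^\top\bL\bx$ over unit vectors $\bx\perp\one$. We write $\be_i$ for the coordinate vectors, $\langle\bM,\bZ\rangle=\tr(\bM\bZ)$, and $\|\bZ\|_\infty=\max_i\sum_j|Z_{ij}|$. Expectations and norms of functions on a finite set refer to the uniform distribution. A walk is \emph{non-backtracking} if no step reverses the preceding one.

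\subsection{Problem statement}

For $0<\epsilon\le1$, the constraint of \cite{sundin} is
\begin{align}
\label{eq:lmi}
\bL+\tfrac1N\one\one^\top\succeq\epsilon\bI,
\end{align}
which is equivalent to $\lambda(\bA)\ge\epsilon$. By scaling, we take $\epsilon=1$.

An \emph{$(s,k)$-formulation} consists of $s$ LMIs of order at most $k$, and any number of affine equations, in $\bA$ and auxiliary variables $\bu$. The case $k=1$ is an LP with $s$ inequalities. Let $\mathcal P$ be the set of $\bA$ that are feasible for some $\bu$. The formulation has \emph{ratio} $\alpha$ if
\begin{align*}
\{\bA:\lambda(\bA)\ge1\}\subseteq\mathcal P\subseteq\{\bA:\lambda(\bA)\ge1/\alpha\}.
\end{align*}
Our main result involves the constant
\begin{align*}
\kappa=\frac{3\arcsin^2(1/3)}{2\ln2}=0.249923\ldots
\end{align*}

\begin{proposition}[Size of connectedness constraints]
\label{prop:main}
For every $\delta>0$ there are $\alpha_0,N_0,c_0>0$ such that the following holds for $N\ge N_0$ and $\alpha_0\le\alpha\le c_0\ln N/\ln\ln N$.
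\begin{enumerate}
\item[(a)] There is an $(s,1)$-formulation of ratio $\alpha$ with
\begin{align*}
\ln s\le N^{(1/4+\delta)/\alpha}.
\end{align*}
\item[(b)] Every $(s,k)$-formulation of ratio $\alpha$ satisfies
\begin{align*}
k\ln(sN)\ge N^{(\kappa-\delta)/\alpha}.
\end{align*}
\end{enumerate}
\end{proposition}

The proof has three parts:
\begin{enumerate}
\item We give an explicit polyhedral version of \eqref{eq:lmi}.
\item We construct a well connected graph that appears poorly connected on every small set of nodes.
\item We show that the relabelings of this graph defeat all small formulations, without increasing the number of nodes.
\end{enumerate}

Throughout, we fix $\delta<1/10$. It suffices to prove the bounds with $2\delta$ in place of $\delta$. The letter $C$ denotes constants depending only on $\delta$. We take $\alpha_0$ and $N_0$ large and $c_0$ small in terms of $\delta$. In particular,
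\begin{align}
\label{eq:range}
8/\delta^2\le\alpha\le\ln N,\qquad N^{\delta/\alpha}\ge\ln^{10}N.
\end{align}

\section{Preserving connectedness with linear inequalities}

Let $\mathcal W_K$ be the set of sums of $K$ vectors of the form $\be_i-\be_j$, where $i=j$ is allowed. We replace \eqref{eq:lmi} by $\bA\ge\mathbf 0$ and
\begin{align}
\label{eq:lp}
\bL-\frac1\alpha\Big(\bI-\frac1N\one\one^\top\Big)=\sum_{\bv\in\mathcal W_K}u_{\bv}\bv\bv^\top,\quad u_{\bv}\ge0.
\end{align}
This system has at most $N^{2K}+N^2$ inequalities, and it implies $\lambda(\bA)\ge1/\alpha$. We must show that it is solvable when $\lambda(\bA)\ge1$.

We use the symmetric stochastic matrices $\bH_t=e^{-t\bL}$. The constant $1/4$ comes from the following standard consequence of the Stroock--Varopoulos inequality. It is a finite counterpart of Ledrappier's inequality between entropy and the bottom of the spectrum \cite{ledrappier}.

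\begin{mylemma}[Mixing]
\label{lem:mix}
If $\lambda(\bA)\ge1$ and $T=\frac14(1+\delta)^2\ln N$, then $\|\bH_T-\frac1N\one\one^\top\|_\infty\le3\delta^{-1/2}N^{-\delta^2/2}$.
\end{mylemma}

\begin{proof}
Fix $i$, and put $f=N\bH_t\be_i$, $p=1+\delta$ and $\Psi(t)=\E f^p-1$. Then $\E f=1$ and $\Psi(0)\le N^\delta$. Applying Cauchy--Schwarz to $\int_b^a x^{p/2-1}dx$ gives
\begin{align*}
(a-b)(a^{p-1}-b^{p-1})\ge\frac{4\delta}{p^2}(a^{p/2}-b^{p/2})^2
\end{align*}
for $a,b\ge0$. Since $\lambda(\bA)\ge1$ and $\E f^{p/2}\le1$, we get
\begin{align*}
-\Psi'&=\frac pN(f^{p-1})^\top\bL f\ge\frac{4\delta}{pN}(f^{p/2})^\top\bL f^{p/2}\\
&\ge\frac{4\delta}{p}\big(\E f^p-(\E f^{p/2})^2\big)\ge\frac{4\delta}p\Psi.
\end{align*}
Hence $\Psi(T)\le N^{-\delta^2}$. Taylor's formula gives $a^p-1-p(a-1)\ge\frac\delta2(1-a)_+^2$. Therefore $\E|f-1|=2\E(1-f)_+\le2(2\Psi/\delta)^{1/2}$.
\end{proof}

The next proof repeatedly squares a correlation along a random walk. This idea comes from \cite{os,hst}; see also the approximate Cauchy--Schwarz inequality in \cite{klcs}. To keep the constant $1/4$, we square with almost no loss, starting from very short times.

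\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
Put $\mu=(1+\delta)/\alpha$ and $K=\lceil e^{\mu T}\ln^2N\rceil$. Since $e^{\mu T}\le N^{(1/4+\delta)/\alpha}$, the size of \eqref{eq:lp} is as required by \eqref{eq:range}.

Suppose that $\lambda(\bA)\ge1$ and that \eqref{eq:lp} has no solution. By Farkas' lemma there is a symmetric $\bM$ with $\bM\one=\mathbf0$ such that
\begin{align*}
\bv^\top\bM\bv\ge0\ \ (\bv\in\mathcal W_K),\qquad\langle\bM,\bL\rangle<\tr(\bM)/\alpha.
\end{align*}
Let $D_{ij}=M_{ii}+M_{jj}-2M_{ij}\ge0$ and $a_i=\frac1N\sum_lD_{il}$. Then $\sum_ia_i=2\tr(\bM)$. If the trace vanished, then all $D_{ij}$, and hence $\bM$, would vanish. We may thus assume $\tr(\bM)=1$. Taking $\bv=\be_i+\be_j-2\be_l$ and averaging over $l$ gives $D_{ij}\le2(a_i+a_j)$. So for symmetric $\bZ$ with $\bZ\one=\mathbf0$,
\begin{align}
\label{eq:row}
|\langle\bM,\bZ\rangle|=\frac12\Big|\sum_{i,j}Z_{ij}D_{ij}\Big|\le4\|\bZ\|_\infty.
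\end{align}

\emph{Large weights.} Let $\tilde A_{ij}=\min(A_{ij},N^7)$. We claim that $\lambda(\tilde\bA)\ge(1-1/N)^2$. Let $\bx\perp\one$ be a unit vector with $\bx^\top\bL(\tilde\bA)\bx<1$. On every truncated edge, $|x_i-x_j|\le N^{-7/2}$. The union $J$ of the corresponding intervals therefore has length at most $N^{-3/2}$. Put $x_i'=x_i-|J\cap(-\infty,x_i]|$. This increases no difference $|x_i-x_j|$, makes the differences on truncated edges zero, and moves $\bx$ by at most $1/N$ in norm. So $\bx^\top\bL(\tilde\bA)\bx\ge\bx'^\top\bL\bx'\ge(1-1/N)^2$, as claimed.

Truncation does not increase $\langle\bM,\bL\rangle=\sum_{i<j}A_{ij}D_{ij}$. After rescaling we may therefore assume
\begin{align*}
\lambda(\bA)\ge1,\quad\|\bL\|_\infty\le4N^8,\quad\langle\bM,\bL\rangle\le\frac{1+3/N}{\alpha}.
\end{align*}

\emph{Doubling the time.} Let $\xi$ be a random vector of the form $\be_j-\be_l$. A sum of $K$ independent copies lies in $\mathcal W_K$, so
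\begin{align}
\label{eq:sample}
(K-1)(\E\xi)^\top\bM(\E\xi)+\E[\xi^\top\bM\xi]\ge0.
\end{align}
Put $\gamma(t)=\langle\bM,\bH_t\rangle$. We have $\gamma(t)\le1$ because $\bI-\bH_t$ is a Laplacian. Draw $j$ from row $i$ of $\bH_t$, apply \eqref{eq:sample} to $\be_j-\be_i$, and sum over $i$. This gives $(K-1)\langle\bM,(\bI-\bH_t)^2\rangle+2(1-\gamma(t))\ge0$, that is,
\begin{align}
\label{eq:short}
1-\gamma(2t)\le\frac{2K}{K-1}(1-\gamma(t)).
\end{align}
If $\gamma(t)\ge0$, we may also use $\be_j-\be_l$, where $l$ is independent of $j$, equals $i$ with probability $\gamma(t)$, and is otherwise uniform. Summed over $i$, the two terms of \eqref{eq:sample} are $(K-1)(\gamma(2t)-\gamma(t)^2)$ and $2-2\gamma(t)^2$. Hence
\begin{align}
\label{eq:long}
\gamma(2t)\ge\gamma(t)^2-\frac2{K-1}.
\end{align}

\emph{Iteration.} Among the times $T/2^i$, choose $t_0\in(N^{-18}/2,N^{-18}]$ and $t_1\in(1/2,1]$. Since $\|\bH_{t_0}-\bI+t_0\bL\|_\infty\le(4N^8t_0)^2$, inequality \eqref{eq:row} gives $1-\gamma(t_0)\le(1+o(1))t_0/\alpha$. We apply \eqref{eq:short} $O(\ln N)$ times. As $K\ge\ln^2N$ and $\alpha\ge\alpha_0$, we obtain
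\begin{align*}
\gamma(t_1)\ge1-(1+o(1))t_1/\alpha\ge e^{-\mu t_1}.
\end{align*}
Let $\beta=2e^{\mu T}/(K-1)$, so that $2T\beta\le1/2$. Induction using \eqref{eq:long} gives
\begin{align*}
\gamma(t)\ge e^{-\mu t}\big(1-(t/t_1-1)\beta\big),\quad t=t_1,2t_1,4t_1,\dots,T.
\end{align*}
Thus $\gamma(T)\ge\frac12e^{-\mu T}\ge\frac12N^{-\delta^2/4}$. But \eqref{eq:row} and Lemma~\ref{lem:mix} give $\gamma(T)\le12\delta^{-1/2}N^{-\delta^2/2}$, a contradiction.
\end{proof}

\section{The lower bound}

\subsection{A graph that locally appears poorly connected}

As in \cite{cmm}, we start from a sparse random graph, whose small subgraphs are nearly forests \cite{ablt}. We need to control walks whose length is almost the diameter. For even $n$, put
\begin{align*}
r=\lfloor(1-\delta)\log_2n\rfloor-1.
\end{align*}
Let $\bB_t(G)$ count the non-backtracking walks of length $t$ between pairs of nodes of $G$. For a node set $S$, let $H(S)$ be the union of $S$ and all such walks of length at most $r+1$ with both ends in $S$.

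\begin{mylemma}[Random cubic graphs]
\label{lem:cubic}
Fix an integer $j\ge1$. For all large even $n$ there is a simple cubic graph $G$ on $n$ nodes such that:
\begin{enumerate}
\item[(i)] Its second adjacency eigenvalue is at most $2\sqrt2+o(1)$.
\item[(ii)] If $|S|\le n^{\delta/40}$, then $H(S)$ has at most $2|S|(r+1)/\delta$ edges.
\item[(iii)] For $t\le r+1$, all entries of $\bB_t(G)$ are at most $C$.
\item[(iv)] All but $n^{1-\delta/2}$ nodes $u$ are \emph{good}: every connected subgraph with at most $r+2j+2$ edges that contains $u$ is a tree.
\end{enumerate}
\end{mylemma}

\begin{proof}
A uniformly random cubic graph satisfies (i) with high probability by Friedman's theorem \cite{friedman,bordenave}. For the other properties we use a random pairing of $3n$ half-edges, which is simple with probability bounded away from zero.

If $u$ is not good, then a non-backtracking walk from $u$ revisits a node within $r+2j+2$ steps. This has probability $O(r2^r/n)$, and (iv) follows from Markov's inequality.

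Call the number of edges minus the number of nodes the \emph{excess} of a graph, and put $\Lambda=(1-\delta/2)\log_2n$. We claim that, with high probability, every subgraph with $\ell\le n^{\delta/20}$ edges has excess
\begin{align}
\label{eq:excess}
\chi\le\ell/\Lambda.
\end{align}
From a counterexample, repeatedly delete isolated nodes, leaves and cycle components. What remains is still a counterexample, and it consists of $2\chi$ nodes of degree three joined by $3\chi$ paths. Choose these nodes, the pairing of their half-edges, the path lengths, and the interior nodes with their half-edges. The expected number of such subgraphs is at most
\begin{align*}
\frac{n^{2\chi}(6\chi\ell)^{3\chi}(6n)^{\ell-3\chi}}{(3n-2\ell)^\ell}\le2\cdot2^\ell\Big(\frac{\ell^6}n\Big)^\chi\le2n^{-\delta\chi/5},
\end{align*}
where we used $\ell<\Lambda\chi$. The sum over $\ell\le n^{\delta/20}$ and $\chi\ge1$ tends to zero, which proves the claim.

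For (ii), start from $S$ and add the defining walks of $H(S)$ one at a time, skipping those with no new edge. Every new node meets at least two new edges, and some new edge meets an old node. Each step therefore raises the excess by at least one. After $i\le2|S|/\delta+1$ steps, \eqref{eq:excess} applies and gives
\begin{align*}
i-|S|\le i(r+1)/\Lambda\le i(1-\delta/2).
\end{align*}
So there are at most $2|S|/\delta$ steps.

For (iii), the excess of $H(\{u,v\})$ is at most $4/\delta$, by (ii) and \eqref{eq:excess}. Only $u$ and $v$ can have degree below two. Cutting at $u$, $v$ and the nodes of degree three thus leaves $O(1/\delta)$ paths. The edge set of a non-backtracking walk from $u$ to $v$ of length $t\le r+1$ is a union of these paths, so there are at most $C$ possible edge sets. Each is connected and has at most one cycle, by \eqref{eq:excess}. In such a graph, a non-backtracking walk is determined by its ends, its length and its direction around the cycle.
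\end{proof}

From now on $N/C\le n\le N$, and
\begin{align*}
\theta=\arcsin\tfrac13,\qquad\eta=(1-\delta)\frac{3\theta^2}{2\alpha},\qquad\rho=1-\eta.
\end{align*}

\begin{mylemma}[Local positivity]
\label{lem:local}
Let $\bM=\sum_{t=0}^r\rho^t\bB_t(G)$. Every principal submatrix of $\bM$ of order at most $N^{(\kappa-\delta)/\alpha}\ln N$ is positive definite.
\end{mylemma}

\begin{proof}
Let $S$ be the index set. By \eqref{eq:range}, Lemma~\ref{lem:cubic}(ii) applies to $H=H(S)$. Write $\bB_t=\bB_t(H)$ and $\bM_H(z)=\sum_{t\le r}z^t\bB_t$. The matrices $\bM$ and $\bM_H(\rho)$ agree on $S\times S$, so it suffices to show $\bM_H(\rho)\succ\mathbf0$.

Let $\bQ+\bI$ be the degree matrix of $H$. The usual recursions $\bB_1^2=\bB_2+\bQ+\bI$ and $\bB_1\bB_t=\bB_{t+1}+\bQ\bB_{t-1}$, $t\ge2$, give a truncated form of the Ihara--Bass identity:
\begin{multline}
\label{eq:ihara}
(\bI-z\bB_1+z^2\bQ)\bM_H(z)\\
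=(1-z^2)\bI-z^{r+1}(\bB_{r+1}-z\bQ\bB_r).
\end{multline}
The graph $H$ has at most $C|S|\ln N$ nodes, and
\begin{align*}
\rho^{r+1}\le Cn^{-(1-\delta)^2\kappa/\alpha}\le CN^{-(\kappa-\delta/2)/\alpha}.
\end{align*}
Let $0\le z\le\rho$. By Lemma~\ref{lem:cubic}(iii) and \eqref{eq:range}, the last term of \eqref{eq:ihara} has $\|\cdot\|_\infty$-norm at most
\begin{align*}
CN^{-\delta/(2\alpha)}\ln^2N<\eta\le1-z^2.
\end{align*}
So the symmetric matrix $\bM_H(z)$ is invertible for all $z\in[0,\rho]$. Since $\bM_H(0)=\bI$, its eigenvalues stay positive.
\end{proof}

We next smooth these correlations and subdivide the edges. These two steps produce the constant $\kappa$.

\begin{mylemma}[The hard graph]
\label{lem:hard}
There are an adjacency matrix $\bA$ with $\lambda(\bA)\ge1$ and row sums at most $C$, a set $U$ containing all but $CN^{1-\delta/2}$ of the $N$ nodes, and a symmetric matrix $\bR$ on $U$ with unit diagonal, such that:
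\begin{enumerate}
\item[(i)] Each row of $\bR$ has at most $N^{1-\delta/2}$ nonzero entries.
\item[(ii)] All principal submatrices of $\bR$ of order at most $N^{(\kappa-\delta)/\alpha}$ are positive semidefinite.
\item[(iii)] $\sum_{\{a,b\}\subseteq U}A_{ab}(2-2R_{ab})\le(1-\delta/2)N/\alpha$.
\end{enumerate}
\end{mylemma}

\begin{proof}
Choose integers $h$ and $j$ large in terms of $\delta$, before choosing $\alpha_0$. Let $n$ be the largest even integer with $n'=(3h-1)n/2\le N$. Replace each edge of $G$ by a path of $h$ edges. The resulting graph $G_h$ has $n'$ nodes.

\emph{The Fiedler value.} We use the classical relation between the spectra of $G$ and $G_h$ (cf.\ \cite{below}). Let $f$ be an eigenvector of the simple random walk on $G_h$ with eigenvalue $\cos\omega$, where $0<\omega<\pi/h$. At position $i$ on the path from $u$ to $v$, its value is
\begin{align*}
\frac{f(u)\sin((h-i)\omega)+f(v)\sin(i\omega)}{\sin(h\omega)}.
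\end{align*}
The equation at $u$ then reads $\sum_{v\sim u}f(v)=3\cos(h\omega)f(u)$. Since $3\cos\theta=2\sqrt2$, Lemma~\ref{lem:cubic}(i) gives $h\omega\ge\theta-o(1)$. The graph $G_h$ is connected and has minimum degree two, so its Fiedler value is at least $2-2\cos(\theta/h)-o(1)$. Give every edge the weight
\begin{align*}
w=\frac{h^2}{(1-\delta/8)\theta^2}.
\end{align*}
For large $h$ and $n$, the Fiedler value is now at least one.

Join each of the remaining $N-n'<3h$ nodes to all nodes of $G_h$ with weight $1/n'$. If there are such nodes, this raises the old nonzero eigenvalues, and each new eigenvalue is $1$ or $N/n'$. This defines $\bA$.

\emph{The correlations.} Let $\bp_u$ be the law of the endpoint of a uniform non-backtracking walk of length $j$ from $u$ in $G$. Let $U$ consist of the nodes on the subdivided edges $uv$ with $u$ and $v$ good. For the node $a$ at position $i$ on such a path, put $\bp_a=(1-i/h)\bp_u+(i/h)\bp_v$. Define
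\begin{align*}
\tilde R_{ab}=\bp_a^\top\bM\bp_b,\qquad R_{ab}=\tilde R_{ab}/(\tilde R_{aa}\tilde R_{bb})^{1/2}.
\end{align*}
The ball of radius $j+1$ around a good node is a tree, and any two of its nodes are joined by exactly one non-backtracking walk of length at most $r$ in $G$. On this ball, $M_{xy}=\rho^{\mathrm{dist}(x,y)}$. In particular $\tilde R_{aa}\ge\rho^{2j+2}$. Each row of $\bR$ has at most $C2^r$ nonzero entries, which gives (i). Each $\bp_a$ has bounded support, so Lemma~\ref{lem:local} gives (ii).

For (iii), let $f=\bp_u-\bp_v$ for adjacent good nodes $u,v$. For an edge $e$ of the tree, let $f(e)$ be the sum of $f$ over one side of $e$. Since $f$ sums to zero, expanding the powers of $\rho=1-\eta$ gives
\begin{align*}
f^\top\bM f=2\eta\sum_ef(e)^2+O_j(\eta^2).
\end{align*}
We have $|f(e)|=1/3$ for $e=uv$. For $1\le i<j$, the $2^{i+1}$ edges at depth $i$ from $uv$ have $|f(e)|=2^{-i}/3$. The $2^{j+1}$ edges at depth $j$ have $|f(e)|=2^{1-j}/3$. Thus $\sum_ef(e)^2=\frac13+\frac492^{-j}$.

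For consecutive nodes $a,b$ on the path from $u$ to $v$,
\begin{align*}
2-2R_{ab}\le\frac{\tilde R_{aa}+\tilde R_{bb}-2\tilde R_{ab}}{(\tilde R_{aa}\tilde R_{bb})^{1/2}}\le\frac{f^\top\bM f}{h^2\rho^{2j+2}}.
\end{align*}
There are at most $3hn/2\le3hN/(3h-1)$ such pairs, each of weight $w$. The sum in (iii) is therefore at most
\begin{align*}
\frac{3h}{3h-1}\cdot\frac{1-\delta}{1-\delta/8}\Big(1+\frac432^{-j}+O_j(\eta)\Big)\frac N\alpha.
\end{align*}
This proves (iii) when $h$, $j$ and then $\alpha_0$ are large.
\end{proof}

\subsection{From local distributions to arbitrary formulations}

We test formulations against a signed density, as in \cite{clrs,lrs}. We first recall the orthogonal decomposition of a function $f$ on a power of a $q$-element set \cite[Ch.~8]{odonnell}. It is $f=\sum_Sf_S$, where
\begin{align*}
f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\E[f\mid z_T].
\end{align*}
The component $f_S$ depends only on the coordinates in $S$ and averages to zero in each of them. Also $\|f_S\|_1\le2^{|S|}\|f\|_1$.

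If $g$ has only components with $|S|\le\ell$, hypercontractivity \cite[Thm.~10.21]{odonnell} gives $\|g\|_d\le(dq)^{\ell/2}\|g\|_2$ for $d>2$. Take $g=\sum_{|S|=\ell}f_S$, where $f$ is $\{0,1\}$-valued. H\"older's inequality applied to $\|g\|_2^2=\E[fg]$ yields
\begin{align}
\label{eq:level}
\Big(\sum_{|S|=\ell}\|f_S\|_2^2\Big)^{1/2}\le(dq)^{\ell/2}(\E f)^{1-1/d}.
\end{align}

Let $\Gamma$ be a group of order $q\ge2$, and let $d\ge4$ be even. Suppose that for each $S\subseteq[b]=\{1,\dots,b\}$ with $|S|\le d$ we have a probability density $\nu_S$ on $\Gamma^S$, and that these densities have consistent marginals. Suppose also that there is a graph on $[b]$, of maximum degree at most $\Delta\ge1$, such that $\nu_S$ does not depend on $z_i$ whenever $i\in S$ has no neighbor in $S$. Define
\begin{align*}
D=\sum_{|S|\le d}D_S,\qquad D_S=(\nu_S)_S.
\end{align*}
By consistency, $\E[D\mid z_S]=\nu_S$ for $|S|\le d$.

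Let $x,\sigma\in\Gamma^b$ and a permutation $\pi$ of $[b]$ be independent and uniform. Put $y=(\pi,\sigma)$ and $z_i=x_{\pi(i)}\sigma_i$, so that $z$ is uniform on $\Gamma^b$. The next proof uses the decomposition into dense pieces of \cite{glmwz,kmr}, applied to $y$ only. The permutation takes the place of the large gadgets used there.

\begin{mylemma}[Rectangles]
\label{lem:rect}
If $b\ge2^{22}d^7q^8\Delta$, then
\begin{align}
|\E[D(z)f(x)g(y)]|&\le\|f\|_2\|g\|_2,\label{eq:op}\\
\E[D(z)1_{\mathcal X}(x)1_{\mathcal Y}(y)]&\ge-4\cdot2^{-d/4}\label{eq:rect}
\end{align}
for all functions $f,g$ and all sets $\mathcal X,\mathcal Y$.
\end{mylemma}

\begin{proof}
For $|I|\le d$, call $S\subseteq[b]\setminus I$ \emph{$I$-linked} if every element of $S$ has a neighbor in $S\cup I$. Such a set of size $\ell\le d$ can be ordered so that all but at most $\ell/2$ elements are adjacent to $I$ or to an earlier element. The number of such sets is thus at most
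\begin{align*}
2^\ell b^{\ell/2}(2d\Delta)^{\ell/2}=V^\ell,\qquad V=(8d\Delta b)^{1/2}.
\end{align*}
The assumption on $b$ gives
\begin{align*}
\tau:=dq(4Vd/b)^{1/2}\le1/(12q).
\end{align*}

Let $h(z_S)$ average to zero in each coordinate. For fixed $\pi$,
\begin{align}
\label{eq:conv}
|\E_{x,\sigma}[h(z_S)f(x)g(\sigma)]|\le\|h\|_1\|f_{\pi(S)}\|_2\|g_S\|_2.
\end{align}
Indeed, only the components $f_{\pi(S)}$ and $g_S$ contribute. Given $z_S$, each of $x_{\pi(S)}$ and $\sigma_S$ is uniform, so Cauchy--Schwarz applies.

Now $D_S=0$ unless $S$ is $\emptyset$-linked, and $\|D_S\|_1\le2^{|S|}$. Moreover, $\pi(S)$ equals a given set with probability at most $(d/b)^{|S|}$. By \eqref{eq:conv} and Cauchy--Schwarz, the left side of \eqref{eq:op} is at most
\begin{align*}
\|g\|_2\Big(\sum_{\ell\le d}(4Vd/b)^\ell\sum_{|T|=\ell}\|f_T\|_2^2\Big)^{1/2}\le\|f\|_2\|g\|_2.
\end{align*}

\emph{Splitting $\mathcal Y$.} A \emph{cell} $\mathcal C$ is a nonempty set obtained by prescribing $(\pi(i),\sigma_i)$ for all $i$ in some set $I$. While the remaining part $\mathcal Y'$ of $\mathcal Y$ has probability at least $2^{-d/2}$, choose a cell that maximizes $2^{-|I|}\Pr(\mathcal Y'\mid\mathcal C)$ and remove the piece $\mathcal Y'\cap\mathcal C$. By \eqref{eq:op}, the final remainder contributes at least $-2^{-d/4}$ to \eqref{eq:rect}.

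Fix a piece, and condition on its cell. Put $\beta=\Pr(\mathcal Y'\mid\mathcal C)$. Comparison with $I=\emptyset$ gives $\beta\ge2^{|I|-d/2}$, so $|I|\le d/2$. Let $g^\pi(\sigma)$ be the indicator of the piece, and let $\beta_\pi=\E_\sigma g^\pi$. For $S$ disjoint from $I$ with $|S|=\ell\le d$, comparison with the subcells that also prescribe $S$ gives
\begin{align}
\label{eq:spread}
\E_\pi[\beta_\pi1_{\pi(S)=T}]\le\beta\,2^\ell\binom{b-|I|}{\ell}^{-1}\le\beta\Big(\frac{4d}b\Big)^\ell.
\end{align}

\emph{The density on a piece.} Condition also on $x_{\pi(I)}$, which fixes $z_I=\zeta$. Let $f$ be the resulting restriction of $1_{\mathcal X}$, with mean $a$. The components of $D(\zeta,\cdot)$ are
\begin{align*}
D^\zeta_S=\sum_{J\subseteq I,\ |J|+|S|\le d}D_{J\cup S}(\zeta,\cdot).
\end{align*}
They vanish unless $S$ is $I$-linked. Put $\omega=\nu_I(\zeta)\ge0$ and $\ell=|S|$. If $\ell\le d/2$, then $D_S^\zeta$ is the top component of the non-negative function $\nu_{I\cup S}(\zeta,\cdot)$, whose mean is $\omega$. If $\ell>d/2$, we use $\|D_{J\cup S}(\zeta,\cdot)\|_1\le q^{|J|}2^{|J|+\ell}$. Hence $\|D^\zeta_S\|_1\le c_\ell$, where
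\begin{align*}
c_\ell=2^\ell\omega\ \ (\ell\le d/2),\qquad c_\ell=(6q)^\ell\ \ (\ell>d/2).
\end{align*}

Let $E_\ell$ be the contribution of the sets of size $\ell$ to the conditional expectation of $Dfg^\pi$. Then $E_0=\omega a\beta$. For $\ell\ge1$, let $Y_\pi$ be the sum of $\|f_{\pi(S)}\|_2^2$ over the $I$-linked sets of size $\ell$. By \eqref{eq:spread} and \eqref{eq:level},
\begin{align*}
\E_\pi[\beta_\pi Y_\pi]\le\beta(4Vd/b)^\ell(dq)^\ell a^{2-2/d}.
\end{align*}
We now use \eqref{eq:conv}, inequality \eqref{eq:level} for $g^\pi$, Cauchy--Schwarz and Jensen's inequality:
\begin{align*}
|E_\ell|&\le c_\ell(dq)^{\ell/2}\E_\pi\big[\beta_\pi^{1-1/d}Y_\pi^{1/2}\big]\\
&\le c_\ell(dq)^{\ell/2}\beta^{1/2-1/d}\big(\E_\pi[\beta_\pi Y_\pi]\big)^{1/2}\\
&\le c_\ell\tau^\ell(a\beta)^{1-1/d}.
\end{align*}
Here $\beta^{-1/d}\le\sqrt2$ and $a^{1-1/d}\le\min\{1,2(a+2^{-d})\}$. Since $\tau\le1/(12q)$, it follows that
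\begin{align*}
\sum_{1\le\ell\le d/2}|E_\ell|&\le\omega\beta(a+2^{-d}),\\
\sum_{\ell>d/2}|E_\ell|&\le2\beta\,2^{-d/2}.
\end{align*}
So $\sum_\ell E_\ell\ge-\beta(\omega2^{-d}+2\cdot2^{-d/2})$. The average of $\omega$ over $x_{\pi(I)}$ is one. Each piece therefore contributes at least $-3\cdot2^{-d/2}$ times its probability. The pieces are disjoint, and \eqref{eq:rect} follows.
\end{proof}

\subsection{Completing the lower bound}

It remains to turn $\bR$ into local distributions on a group. We do this by ranking Gaussian variables within small blocks.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Take $\bA$, $U$ and $\bR$ from Lemma~\ref{lem:hard}. Let $m=\lceil C_1\alpha\rceil$, where $C_1$ will be chosen in terms of $\delta$. By Lemma~\ref{lem:hard}(i), we can greedily form disjoint blocks of $m$ nodes, on each of which $\bR$ is the identity, until fewer than $mN^{1-\delta/2}$ nodes of $U$ remain. All but $o(N/\alpha)$ of the $N$ nodes are used. Label the used nodes $(i,t)\in[b]\times[m]$, where $b$ is the number of blocks.

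\emph{Local distributions.} Let $\Gamma$ be the symmetric group on $[m]$, and let $d$ be the largest even integer with $dm\le N^{(\kappa-\delta)/\alpha}$. For a set $S$ of at most $d$ blocks, Lemma~\ref{lem:hard}(ii) provides a centered Gaussian vector $g$ on these blocks with covariance given by $\bR$. Let $z_i(t)$ be the rank of $g_{i,t}$ within block $i$, and let $\nu_S$ be the density of $(z_i)_{i\in S}$. These densities are consistent.

Join two blocks if $\bR$ has a nonzero entry between them. The degrees are at most $\Delta=mN^{1-\delta/2}$. If $i$ has no neighbor in $S$, then $z_i$ is uniform and independent of the other blocks in $S$. We have $b\ge N/(2m)$ and $d\le N^{\delta/40}$. For small $c_0$ we also have $q=m!\le N^{\delta/64}$. So Lemma~\ref{lem:rect} applies.

\emph{A function with negative average.} Let $[g]$ denote $g$ clipped to $[-B,B]$, where $B$ is chosen so that $\E[g]^2\ge1-\delta/8$ for a standard Gaussian. With $\Phi$ the Gaussian distribution function, put $\varphi(t)=[\Phi^{-1}(t/(m+1))]$. By symmetry, $\sum_t\varphi(t)=0$.

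Given that $g_{i,t}$ has rank $l$, the variable $\Phi(g_{i,t})$ has a beta distribution with mean $l/(m+1)$ and variance at most $1/m$. The function $[\Phi^{-1}(\cdot)]$ is Lipschitz, so
\begin{align}
\label{eq:rank}
\E\big(\varphi(z_i(t))-[g_{i,t}]\big)^2\le C/m,
\end{align}
where $C$ does not depend on $C_1$.

For $z\in\Gamma^b$, let $\bX(z)\in\mathbb R^N$ equal $\varphi(z_i(t))$ at node $(i,t)$ and zero at the unused nodes. Then $\bX(z)\perp\one$. Define
\begin{align*}
F(z)=\bX(z)^\top\bL(\bA)\bX(z)-\|\bX(z)\|^2/\alpha,
\end{align*}
so that $0\le F\le CN$. Each term of $F$ involves at most two blocks, so its average against $D$ can be computed from the Gaussian variables.

Clipping does not increase differences. By Lemma~\ref{lem:hard}(iii), \eqref{eq:rank} and Minkowski's inequality, the edges between used nodes contribute at most
\begin{align*}
\Big(\sqrt{(1-\delta/2)N/\alpha}+\sqrt{CN/m}\Big)^2.
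\end{align*}
The other edges contribute $o(N/\alpha)$. For large $C_1$ the total is at most $(1-\delta/3)N/\alpha$. The norm of $\bX(z)$ does not depend on $z$, and \eqref{eq:rank} gives $\|\bX(z)\|^2\ge(1-\delta/4)N$. Hence
\begin{align}
\label{eq:negative}
\E[DF]\le-\frac{\delta N}{12\alpha}\le-1.
\end{align}

\emph{Factorization.} Consider an $(s,k)$-formulation of ratio $\alpha$, with LMIs $\bZ_l(\bA',\bu)\succeq\mathbf0$. We may assume $k\le N$. Let $\bA^y$ be $\bA$ with node $(i,t)$ renamed $(\pi(i),\sigma_i(t))$. Since $\lambda(\bA^y)\ge1$, some $(\bA^y,\bu^y)$ is feasible. The affine function
\begin{align*}
\ell_x(\bA')=\bX(x)^\top\bL(\bA')\bX(x)-\|\bX(x)\|^2/\alpha
\end{align*}
is non-negative on the feasible set, and $\ell_x(\bA^y)=F(z)$.

We apply the duality argument of \cite{yannakakis,gpt}. Restrict to the affine hull of the feasible set, and compress each LMI to its range at a relative interior point. This preserves the feasible set and makes it strictly feasible. Conic duality then gives $c(x)\ge0$ and $\mathbf Y_l(x)\succeq\mathbf0$ with
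\begin{align*}
F(z)=c(x)+\sum_{l=1}^s\langle\mathbf Y_l(x),\bZ_l(\bA^y,\bu^y)\rangle.
\end{align*}
Splitting the matrices into rank-one terms writes $F/\max F$ as a sum of at most $sk^2+1$ terms $(f(x)^\top g(y))^2$. Here $f$ and $g$ take values in $\mathbb R^k$, and $|f^\top g|\le1$.

\emph{One term.} Among the values of $f$, choose a basis of their span with maximal volume. By Cramer's rule, all coordinates of $f$ in this basis lie in $[-1,1]$. So do the inner products of $g$ with the basis vectors. We may therefore assume that $f$ and $g$ take values in $[-1,1]^k$.

Round all coordinates toward zero to multiples of $\xi=3\cdot2^{-d/(16k)}$, obtaining $\tilde f$ and $\tilde g$. The function $(\tilde f^\top\tilde g)^2$ is a combination of at most $(3/\xi)^{2k}=2^{d/8}$ indicators of rectangles $\mathcal X\times\mathcal Y$, with coefficients in $[0,k^2]$. The rounding error is
\begin{align*}
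\sum_{u,v}\big((f_uf_v-\tilde f_u\tilde f_v)g_ug_v+\tilde f_u\tilde f_v(g_ug_v-\tilde g_u\tilde g_v)\big).
\end{align*}
By \eqref{eq:op}, its average against $D$ has absolute value at most $4k^2\xi$. Together with \eqref{eq:rect}, this gives
\begin{align*}
\E[D(f^\top g)^2]\ge-4k^2(2^{-d/8}+\xi)\ge-16k^22^{-d/(16k)}.
\end{align*}

Summing over the terms and comparing with \eqref{eq:negative}, we find $2^{d/(16k)}\le CNsk^4$. Thus $k\ln(sN)\ge d/C\ge N^{(\kappa-2\delta)/\alpha}$, by \eqref{eq:range}.
\end{proof}

\section{Applications}

\subsection{Learning graphs with cheaper solvers}

A second-order cone of dimension $n$ can be represented by $O(n)$ LMIs of order two. Proposition~\ref{prop:main} therefore also covers second-order cone programs.

\begin{proposition}[Formulations of polynomial size]
Every linear or second-order cone formulation of polynomial size has ratio $\Omega(\ln N/\ln\ln N)$. Every formulation of constant ratio with polynomially many LMIs contains an LMI of order $N^{\Omega(1)}$.
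\end{proposition}

\begin{proof}
A formulation of ratio $\alpha$ also has every larger ratio. Take $\delta=0.04$. For the first claim, let $\alpha=\min(c_0,0.1)\ln N/\ln\ln N$. Then Proposition~\ref{prop:main}(b) gives $2\ln(sN)\ge\ln^2N$, which fails for polynomial $s$. For the second claim, apply it with a constant $\alpha\ge\alpha_0$.
\end{proof}

These bounds concern the margin $\epsilon$ in \eqref{eq:lmi}. Connectedness with a polynomially weaker margin can be enforced by a small flow LP.

\subsection{The consensus problem and expansion}

The lower bound uses only that the formulation accepts the relabelings of one graph with bounded row sums. For $\epsilon\le1/C$, we can scale this graph by $\epsilon$ and add self-loops to obtain a consensus matrix, with $\bA\one=\one$. The bound thus remains valid for formulations that need to accept only the consensus matrices satisfying \eqref{eq:lmi}.

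In the other direction, scale a connected graph so that $\lambda(\bA)=1$ and evaluate \eqref{eq:lp} at the indicator vector of a set $S$. In the original weights, this shows that the cut of $S$ has weight at least $\lambda(\bA)|S|(N-|S|)/(\alpha N)$. Each square in \eqref{eq:lp} involves at most $2K$ nodes, so this is a Sherali--Adams certificate of degree $2K$. For this notion of expansion, it answers the question of \cite{hst} affirmatively, up to the constant factor $\alpha$.

\section{Conclusion}

We showed that the matrix inequality in the connectedness constraint of \cite{sundin} has no small linear or second-order cone substitute. At a loss of a large factor $\alpha$, the number of linear inequalities needed is $\exp(N^{c/\alpha})$, with $c$ asymptotically between $0.24992$ and $1/4$. The thresholds $\alpha_0$ and $N_0$ are large, and we have not optimized them. Closing the remaining gap in $c$, and finding the exponent for $\alpha$ close to one, are open problems.

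\end{document}
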